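# From Root-n to Log-Star: Limits of Inference for Gaussian Policy Rules in Linear Economies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Yang (2024) give root-$n$ confidence intervals for the coefficients of a value-maximizing policy. They propose to extend them to continuous actions through a Gaussian policy whose log standard deviation is linear in the state. We determine the attainable accuracy for this policy class in a known, controllable linear-Gaussian economy with an unknown smooth bounded reward. The coefficients range over a small ball around almost any point. The $N$ observations have bounded second moments and at least Gaussian exploration. The minimax error for policy values and the minimax regret then have exact order $\kappa^{\log^* N}$, where $\log^*$ is the iterated logarithm and $\kappa=(\gamma+\gamma^{k^*})/2$. Here $\gamma$ is the discount factor, and $k^*$ is the first lag at which the impulse response of the log standard deviation changes sign. The required sample size is therefore a tower of exponentials. Suppose further that some reward strictly inside the class gives the value a nondegenerate interior maximum. Then, under weak enough quadratic growth, each optimal coefficient has minimax rate $\kappa^{(\log^* N)/2}$. Intervals of smaller order at that reward have worst-case coverage tending to zero. We construct such rewards in every dimension for an open set of persistent economies.

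Keywords: Off-policy inference; Minimax lower bound; Continuous actions; Iterated logarithm

## 1 Introduction

An interest rate rule is easier to defend when its coefficients come with standard errors. Since Taylor (1993), such rules have usually been written as linear functions of a few economic variables. Reinforcement learning offers a way to estimate the best rule from data generated by a different one. Luckett et al. (2020) developed V-learning for this kind of problem, and Shi et al. (2022) constructed confidence intervals for policy values.

Wang and Yang (2024) turn from values to coefficients. They state a root-$n$ limit theorem for a logistic policy over finitely many actions. Because interest rates are continuous, their Section 3.1 adopts the Gaussian policy of Sutton and Barto (2018), with mean $s^\top\beta_\mu$ and standard deviation $\exp(s^\top\beta_\sigma)$. They argue that the same derivation applies once the behavior policy has a positive density.

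However, this policy class contains a feedback loop. The action moves the state, and the state sets the logarithm of the size of the next action shock. A shock of size $x$ can thus be followed by one of size about $e^x$. In roughly $\log^* N$ periods the economy can leave the range of a data set of size $N$, before discounting has had much effect.

That poor overlap slows estimation is well known (Khan and Tamer, 2010), as is the fact that Gaussian importance weights can have infinite variance (Cortes et al., 2010; Paczolay et al., 2026). For bandits, Ma et al. (2022) show how the target policy's mass on rarely observed actions enters the minimax risk, and we use the same principle. The closest dynamic result is that of Mehrabi and Wager (2024), who obtain polynomial rates when the ratio of state distributions has a polynomial tail of index above one. In our model that ratio has no moment of order above one. Other lower bounds are exponential in the horizon and use specially built environments (Wang et al., 2021; Jajoo, 2026). We fix a standard economy and a standard policy class, and find the exact dependence on $N$.

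We make three contributions, under the assumptions of Section 2. First, we compute the discounted probability of leaving a large ball, up to constant factors. This gives the minimax rate $\kappa^{\log^*N}$ for values and regret. The lower bounds hold for every behavior policy with bounded second moments, including online ones.

Second, we treat the coefficients. Given one reward with a nondegenerate interior optimum, their minimax rate under quadratic growth is $\kappa^{(\log^*N)/2}$. No uniformly valid interval has length of smaller order at that reward.

Third, we construct such rewards in every dimension when the closed-loop economy satisfies a persistence condition. The continuous-action extension therefore cannot hold uniformly over smooth rewards with root-$n$ replaced by any polynomial or logarithmic rate.

Section 2 sets up the model. Section 3 states the bounds, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

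## 2 Learning in Continuous Action Spaces

### 2.1 Settings

The state $S_t\in\mathbb R^p$ and action $A_t\in\mathbb R$ satisfy

$$S_{t+1}=FS_t+gA_t+\varepsilon_t,\qquad S_0\sim\nu,$$

where the $\varepsilon_t$ are independent $N(0,I_p)$ vectors and $\nu$ is a nondegenerate Gaussian law. Given $(S_t,A_t)$ and the past, the reward $R_t$ is Bernoulli with mean $r(S_t,A_t)$.

Fix any integer $k_0\ge1$. Let $\mathcal R$ be the class of smooth functions $r:\mathbb R^{p+1}\to[0,1]$ whose partial derivatives of orders $1,\dots,k_0$ are bounded by one in absolute value. The analyst knows $F$, $g$, $\nu$ and the discount factor $\gamma\in(0,1)$. Only $r\in\mathcal R$ is unknown.

The data consist of any number of sequences of fixed lengths, each started from $\nu$, with $N$ observations in total. We list them in the order generated as $(X_i,R_i)$, where $X_i=(S_i,A_i)$, and write $P_r$ for their law. The behavior policy may depend on all earlier data.

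**Assumption 1. Controllability:** *The vectors $g,Fg,\dots,F^{p-1}g$ span $\mathbb R^p$.*

**Assumption 2. Finite Variance:** *$N^{-1}\sum_iE_r\|X_i\|^2$ is bounded uniformly in $N$ and $r$.*

**Assumption 3. Exploration:** *For some $C$, given $S_i=s$ and the past, $A_i$ has a density of at least $\exp\{-C(1+\|s\|^2+a^2)\}$.*

Assumption 2 is a uniform version of the moment condition in Assumption 1 of Wang and Yang (2024). Assumption 3 quantifies their Assumption 11 and is used only for upper bounds. Both hold for a stabilizing linear rule with Gaussian noise of constant variance. If $\nu$ is that rule's stationary law, the data are also stationary and geometrically mixing.

### 2.2 Parameterization of the Policy Function

For $\beta=(\beta_\mu,\beta_\sigma)\in\mathbb R^{2p}$, the policy in Theorem 4 of Wang and Yang (2024) is

$$A_t=S_t^\top\beta_\mu+U_t,\qquad U_t=\exp(S_t^\top\beta_\sigma)Z_t,$$

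with independent standard normal $Z_t$. Under this policy,

$$S_{t+1}=MS_t+\varepsilon_t+gU_t,\qquad M=F+g\beta_\mu^\top .$$

For any bounded function $r$, the value is $V_r(\beta)=E_\beta\sum_{t\ge0}\gamma^tr(S_t,A_t)$. If $r$ is continuous, then $V_r$ is continuous by dominated convergence.

The coefficients range over a closed ball $\mathcal B$ of positive radius. A unit action shock changes the log standard deviation $k$ periods later, other shocks held fixed, by

$$\delta_k(\beta)=\beta_\sigma^\top M^{k-1}g .$$

**Assumption 4. Sign Pattern:** *There are $\lambda\in(0,1)$, $\varsigma\in\{-1,1\}$ and $k^*\in\{2,3,\dots,\infty\}$ such that, for all $\beta\in\mathcal B$, $\varsigma\delta_k\ge\lambda^k$ for $1\le k<k^*$, and $\varsigma\delta_{k^*}\le-\lambda^{k^*}$ if $k^*<\infty$.*

Lemma 1 shows that this assumption is generic.

**Lemma 1.** *Under Assumption 1, Lebesgue-almost every $\beta$ is the center of a ball on which Assumption 4 holds.*

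Let $\Gamma_0=1$, $\Gamma_{m+1}=\exp(\Gamma_m)$ and $\log^*x=\min\{m:x\le\Gamma_m\}$. With $\gamma^\infty=0$, define

$$\kappa=\frac{\gamma+\gamma^{k^*}}2,\qquad \rho_N=\kappa^{\log^*N}.$$

The symbol $\asymp$ denotes equality up to positive constant factors. Constants may depend on the model and on $\mathcal B$, but not on $N$ or on $\beta\in\mathcal B$.

## 3 Limits of Estimation and Inference

### 3.1 Rewards Beyond the Observed States

Let $\tau_x=\inf\{t\ge0:\|S_t\|>x\}$.

**Lemma 2.** *Under Assumption 4, $E_\beta\gamma^{\tau_x}\asymp\kappa^{\log^*x}$ uniformly over $\beta\in\mathcal B$ and $x\ge1$.*

The constant $\kappa$ has a simple reading. A large shock has a random sign. With one sign it produces an exponentially larger shock in the next period. With the other it suppresses volatility until the impulse response reverses, $k^*$ periods later. Each exponentiation therefore costs an average discount of $(\gamma+\gamma^{k^*})/2$.

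Lemma 3 shows that rewards at these remote states can single out a coefficient vector very precisely.

**Lemma 3.** *Under Assumptions 1 and 4, there are a constant $C_1$ and an integer $J$ with the following property. For all large $m$, every $\beta'\in\mathcal B$ and each block $b\in\{\mu,\sigma\}$, there is a smooth $\psi\ge0$ such that:*

1. *$\psi$ and its partial derivatives up to order $k_0$ are bounded by $C_1$, and $\psi(s,a)=0$ unless $\Gamma_m<\|s\|\le\Gamma_{m+J}$;*
2. *$V_\psi\le C_1\kappa^m$ on $\mathcal B$;*
3. *$V_\psi(\beta')-V_\psi(\beta)\ge\kappa^m$ for every $\beta\in\mathcal B$ with $\|\beta_b-\beta'_b\|\ge1/\Gamma_m$.*

### 3.2 Values and Regret

**Theorem 1.** *Under Assumptions 1–4, for every $\beta\in\mathcal B$ and all large $N$,*

$$\inf_{\hat V}\sup_{r\in\mathcal R}E_r|\hat V-V_r(\beta)|\asymp\rho_N,\qquad 
\inf_{\hat\beta\in\mathcal B}\sup_{r\in\mathcal R}E_r\Big\{\max_{\mathcal B}V_r-V_r(\hat\beta)\Big\}\asymp\rho_N .$$

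*The lower bounds do not require Assumption 3.*

The sample size needed for accuracy $\epsilon$ is thus a tower of exponentials of height $\log(1/\epsilon)/\log(1/\kappa)+O(1)$. The rate does not depend on the smoothness order $k_0$.

### 3.3 Confidence Intervals for the Coefficients

For $c_*>0$, let $\mathcal R(c_*)$ consist of those $r\in\mathcal R$ for which some $\beta(r)\in\mathcal B$ satisfies

$$V_r(\beta(r))-V_r(\beta)\ge c_*\|\beta-\beta(r)\|^2\qquad\text{for all }\beta\in\mathcal B .$$

Call $r_0\in\mathcal R$ *regular* if it takes values in $[1/4,3/4]$, its derivatives of orders $1,\dots,k_0$ are bounded by $1/2$, and some interior point $\beta_0$ of $\mathcal B$ satisfies

$$c_0\|\beta-\beta_0\|^2\le V_{r_0}(\beta_0)-V_{r_0}(\beta)\le C_0\|\beta-\beta_0\|^2\qquad\text{on }\mathcal B \tag{1}$$

for positive constants $c_0,C_0$. Condition (1) follows from a unique interior maximum with a nonsingular Hessian, which a sandwich variance formula presupposes.

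**Theorem 2.** *Let Assumptions 1–4 hold and let $r_0$ be regular. There are $\bar c,c>0$ such that the following hold for every $c_*\in(0,\bar c]$ and every coordinate $j$.*

1. *For large $N$, $\inf_{\hat\beta_j}\sup_{r\in\mathcal R(c_*)}E_r|\hat\beta_j-\beta_j(r)|\asymp\sqrt{\rho_N}$. Some interval of length $O(\sqrt{\rho_N})$ has coverage tending to one uniformly over $\mathcal R(c_*)$.*
2. *If intervals $I_N$ satisfy $\liminf_N\inf_{r\in\mathcal R(c_*)}P_r\{\beta_j(r)\in I_N\}\ge1-\alpha$, then*
$$\liminf_NP_{r_0}\{|I_N|\ge c\sqrt{\rho_N}\}\ge1-2\alpha .$$
3. *If $|I_N|/\sqrt{\rho_N}\to0$ in probability under $r_0$, then $\inf_{r\in\mathcal R(c_*)}P_r\{\beta_j(r)\in I_N\}\to0$.*

*The lower bound in part 1, and parts 2 and 3, do not require Assumption 3.*

Part 3 covers any Wald interval that shrinks at a polynomial rate under $r_0$. It applies to the mean coefficients as well as to the variance coefficients.

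The theorem concerns uniform validity for the maximizer of the true value. It does not impose the linear approximation of the value function used in V-learning, and it does not rule out a limit theorem at one fixed reward. The rewards that defeat a short interval are smooth and agree with $r_0$ whenever $\|s\|\le N$. Their values have quadratic growth but are not twice differentiable at the optimum, a failure that the data cannot detect.

## 4 Examples

Theorem 3 supplies regular rewards when the closed-loop economy is persistent enough.

**Theorem 3.** *Let $\beta_0$ have $\beta_{0\sigma}\ne0$, and put $M_0=F+g\beta_{0\mu}^\top$ with $g\neq0$. Suppose that for some $\lambda_0>\gamma$,*

$$\|M_0s\|\ge\lambda_0\|s\|\ \text{ for all }s,\qquad \operatorname{dist}(M_0s,\mathbb Rg)\ge\lambda_0\|s\|\ \text{ for all }s\perp\beta_{0\sigma}. \tag{2}$$

*Then some reward is regular, with maximizer $\beta_0$, for every sufficiently small ball centered at $\beta_0$.*

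Condition (2) is open, and it holds when $M_0=I_p$ and $\beta_{0\sigma}=g$. Controllable pairs are dense. By Lemma 1, all hypotheses of Theorem 2 can therefore be met for every $p$ and $\gamma$.

When $p=1$, condition (2) reads $|M_0|>\gamma$. In that case $\kappa=\gamma/2$ if $M_0>0$, and $\kappa=(\gamma+\gamma^2)/2$ if $M_0<0$.

For instance, let $S_t$ be an interest rate gap and $A_t$ the rate change, so that $F=g=1$. Take $\gamma=0.95$, $\beta_{0\mu}=-0.02$ and any $\beta_{0\sigma}\ne0$. Generate the data by $A_t\sim N(-0.02S_t,1)$, which already has the optimal mean response. The shortest uniformly valid interval has length of order $0.475^{(\log^*N)/2}$. Asymptotically, each halving of that length costs almost two further exponentiations of the sample size.

## 5 Conclusion

Positive action densities, finite moments and fast mixing do not suffice for root-$n$ inference with the log-linear Gaussian policy. In a known controllable linear economy, for generic small balls of coefficients, the attainable accuracy is governed by $\log^*N$. The base of the rate is determined by the discount factor and one sign change in an impulse response. The obstruction comes from the unbounded exponential link, and it does not bear on the finite-action results of Wang and Yang (2024).

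Our results are asymptotic, and the constants in the lower bounds may be very small when $\beta_\sigma$ is near zero. The upper bounds use the known dynamics. We leave open the sharp coefficient rate when the value function is assumed to have a uniformly bounded Hessian, and the form of $\kappa$ with several policy instruments.

## Appendix: Proofs

Below, $c$ and $C$ are positive constants that may change from line to line. Let $D\ge2$ bound $\|M\|$, $\|g\|$ and $\|\beta\|$ on $\mathcal B$. Put $\xi_t=\max(\|\varepsilon_t\|,|Z_t|)$, so that $P(\xi_t>x)\le Ce^{-x^2/4}$. Replacing $(g,A_t,\beta_\mu)$ by their negatives leaves $M$ unchanged, so we take $\varsigma=1$ in Assumption 4.

We use two comparisons with the tower $\Gamma_\ell$.

- If $x_0\ge2$ and $x_{\ell+1}=\exp(x_\ell^2)$, then $3x_{\ell+1}^2\le\exp(3x_\ell^2)$. Hence $\Gamma_\ell\le x_\ell\le\Gamma_{\ell+J_0}$, with $J_0$ depending only on $x_0$.
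- If $y_0\ge64$ and $y_{\ell+1}=\exp(\sqrt{y_\ell})$, then $\sqrt{y_{\ell+1}}/4\ge\exp(\sqrt{y_\ell}/4)$. Hence $y_\ell\ge\Gamma_\ell$.

### A.1 Proof of Lemma 1

Under controllability, the non-leading coefficients of the characteristic polynomial of $M$ are an invertible affine function of $\beta_\mu$, and $(M,g)$ is controllable. These are the standard facts behind pole placement (Wonham, 1967).

For almost every $\beta_\mu$, the eigenvalues $\lambda_i$ of $M$ are therefore distinct and nonzero, and only conjugate eigenvalues share a modulus. The vector $g$ has a nonzero component along each eigenvector. So for almost every $\beta_\sigma$, all $\delta_k$ are nonzero and $\delta_k=\sum_ia_i\lambda_i^{k-1}$ with every $a_i\ne0$.

If $(\delta_k)$ changes sign, Assumption 4 involves finitely many strict inequalities, which persist nearby. Otherwise the eigenvalue of largest modulus is real and positive, since a dominant negative eigenvalue or conjugate pair would force a sign change. The $a_i$ and $\lambda_i$ are locally continuous in $\beta$. The dominant term thus gives $\varsigma\delta_k\ge\lambda^k$ for a small $\lambda$ and all large $k$, uniformly nearby. The finitely many remaining $k$ follow by continuity. ∎

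### A.2 Proof of Lemma 2

**Lower bound.** Let $k=k^*$ if $k^*<\infty$, and $k=1$ otherwise. Put $\eta=\lambda^k/(4D^k)$. Call $s$ *primed* if $s^\top\beta_\sigma\ge\eta\|s\|$.

Start from a primed $S_0$ with large norm $x$. A *round* succeeds in either of two ways.

- (+) $Z_0\ge1/x$ and $\xi_0\le x$. The round lasts one period.
- (−) $k^*<\infty$, $Z_0\le-1/x$ and $\xi_0,\dots,\xi_{k^*-1}\le x$. The round lasts $k^*$ periods.

Each available case has probability at least $(1-C/x)/2$. In both, $e^{\eta x}/x\le|U_0|\le xe^{Dx}$.

In case (+), $S_1=gU_0+O(x)$. In case (−), induction gives $S_t=M^{t-1}gU_0+O(x)$ for $1\le t\le k^*$. Indeed, for $1\le t<k^*$ this formula implies $S_t^\top\beta_\sigma=\delta_tU_0+O(x)\le0$, so $|U_t|\le x$.

In either case the final state $s$ has $s^\top\beta_\sigma\ge\lambda^k|U_0|/2$ and $\|s\|\le2D^k|U_0|$. It is therefore primed, with norm between $\exp(\sqrt x)$ and $\exp(x^2)$. The expected discount over a round, counting failure as zero, is at least $\kappa(1-C/x)$.

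With positive probability, $S_0$ lies in the unit ball around a fixed large multiple of $g$. Such states are primed for all $\beta\in\mathcal B$. Run $\ell$ rounds from there, and let $T_\ell$ be their total duration, with $T_\ell=\infty$ on failure. The strong Markov property, the two comparisons and $\sum_i1/y_i<\infty$ give

$$E_\beta\gamma^{T_\ell}\ge c\kappa^\ell,\qquad S_{T_\ell}\text{ primed and }\Gamma_\ell\le\|S_{T_\ell}\|\le\Gamma_{\ell+J_0}\text{ on }\{T_\ell<\infty\}. \tag{3}$$

Taking $\ell=\log^*x+1$ for a given radius $x$ proves the lower bound.

**Upper bound.** Fix $\beta$ and the radius $x$, and put $f(s)=E_\beta(\gamma^{\tau_x}\mid S_0=s)$. Take $x_0=2$ and $x_{\ell+1}=\exp(x_\ell^2)$. We may assume $x\ge2$. Let $m$ be the largest index with $x_m\le x$, so that $m\ge\log^*x-C$.

Call $(y,u)\in\mathbb R^p\times\mathbb R$ an *$\ell$-shock* if

$$|u|\ge e^{\ell^2}(1+\|y\|),\qquad\|y\|+\|g\||u|\le x_\ell .$$

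For $\ell$ at least a large constant $\ell_0$, define

$$w_\ell=\sup_{\|s\|\le x_\ell}f(s),\qquad v_\ell=\sup_{\ell\text{-shocks}}\tfrac12\{f(y+gu)+f(y-gu)\}.$$

Let $\ell_0\le\ell<m$ and $\|S_0\|\le x_\ell$. Write $Y_t=MS_t+\varepsilon_t$. Let $\theta$ be the first time $t$ at which one of the following occurs, taken in this order of priority:

- (a) $\xi_t>\ell$;
- (b) $|U_t|\ge e^{(\ell+1)^2}(1+\|Y_t\|)$;
- (c) $t=\ell-1$.

Before time $\theta$, each step multiplies $1+\|S_t\|$ by at most $e^{C\ell^2}$. Hence $\|S_t\|\le e^{C\ell^3}(1+x_\ell)\le x_\ell^{3/2}$ for $t\le\theta$. It follows that $\tau_x>\theta$ and

$$f(S_0)=E\{\gamma^{\theta+1}f(S_{\theta+1})\},\qquad \|Y_\theta\|+\|g\||U_\theta|\le x_{\ell+1}\max(1,\xi_\theta/\ell).$$

We bound the contribution of each case.

In case (a), the event $n\ell<\xi_\theta\le(n+1)\ell$, for $n\ge1$, has probability at most $e_{\ell,n}:=C\ell e^{-n^2\ell^2/4}$. On it, $\|S_{\theta+1}\|\le x_{\ell+1+n}$. Case (c) contributes at most $e_{\ell,0}w_{\ell+1}$, where $e_{\ell,0}:=\gamma^\ell$.

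In case (b), $(Y_\theta,U_\theta)$ is an $(\ell+1)$-shock. The event that case (b) occurs at time $t$ depends on $Z_t$ only through $|Z_t|$. The sign of $U_\theta$ is therefore a fair coin, and this case contributes at most $E\{\gamma^{\theta+1};\text{(b)}\}v_{\ell+1}\le\gamma v_{\ell+1}$.

Now suppose that $S_0=y+gu$ for an $\ell$-shock with $u<0$. We claim that case (b) cannot occur at any time $t\le k^*-2$. Let $t\le\min(\theta,k^*-2)$, and assume inductively that $|U_i|\le\ell$ for $i<t$. Then

$$S_t^\top\beta_\sigma\le\delta_{t+1}u+e^{C\ell}(1+\|y\|)\le-\lambda^\ell|u|+e^{C\ell}(1+\|y\|)\le0 .$$

So either (a) occurs at time $t$, or $|U_t|\le\ell$ and (b) fails. This proves the claim. From such a start, case (b) contributes at most $\gamma^{k^*}v_{\ell+1}$.

Averaging over the two signs of $u$, we obtain

$$v_\ell\le\kappa v_{\ell+1}+\sum_{n\ge0}e_{\ell,n}w_{\ell+1+n},\qquad w_\ell\le\gamma v_{\ell+1}+\sum_{n\ge0}e_{\ell,n}w_{\ell+1+n}.$$

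Put $q_\ell=\max(v_\ell,w_\ell/2)$. Since $\gamma/2\le\kappa$,

$$q_\ell\le\kappa q_{\ell+1}+2\sum_{n\ge0}e_{\ell,n}q_{\ell+1+n}.$$

For $\ell\ge m$ we have $q_\ell\le1\le\kappa^{m-\ell}$. Backward induction yields

$$q_\ell\le\kappa^{m-\ell}\prod_{i\ge\ell}\Big(1+2\sum_{n\ge0}e_{i,n}\kappa^{-1-n}\Big)\le C\kappa^{m-\ell},$$

because the double series converges. Thus $f(s)\le C\kappa^{\log^*x-\log^*\|s\|}$. Integrating against $\nu$ completes the proof. ∎

### A.3 Proof of Lemma 3

Let $M$ correspond to $\beta'$, and write $s=\sum_{i=1}^pz_iM^{i-1}g$. By controllability and compactness, this change of basis and its inverse are bounded uniformly in $\beta'$. Put $J_1=J_0+2p+1$ and, for large $\ell$,

$$H_\ell^\pm=\{s:\ |z_p|\ge\Gamma_\ell,\ \ |z_i|\ge z_{i+1}^2\ (i<p),\ \ 0<\pm z_1\le\Gamma_{\ell+J_1}\}.$$

**Step 1: the policy $\beta'$ reaches these sets.** After the time $T_\ell$ in (3), run $p$ further periods with $\|\varepsilon_t\|\le1$. Require $Z_t\in[1,2]$ in the first $p-1$ of them and $\pm Z_t\in[1,2]$ in the last. This event has a fixed positive probability.

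Put $x=\|S_{T_\ell}\|$ and label the new shocks $U_0,\dots,U_{p-1}$. As in case (+), each of them is drawn at a primed state. Hence $|U_0|\ge e^{\eta x}$ and $|U_{i+1}|\ge\exp(c|U_i|)$. The final state has coordinates $z_i=U_{p-i}+O(x)$ and norm at most $\Gamma_{\ell+J_0+2p}$, so it lies in $H_\ell^\pm$. Therefore

$$E_{\beta'}\sum_t\gamma^t\mathbf 1\{S_t\in H_\ell^\pm\}\ge c\kappa^\ell. \tag{4}$$

**Step 2: a nonzero linear form is large on most of these sets.** For $h\in\mathbb R^p\setminus\{0\}$, put $h_i=h^\top M^{i-1}g$. Call $\ell$ *exceptional* for $h$ if, for some $i<j$ with $h_ih_j\ne0$,

$$|h_j/h_i|\in[\Gamma_\ell/(2p),\,2p\Gamma_{\ell+J_1}]. \tag{5}$$

On $H_\ell^\pm$, every ratio $|z_i/z_j|$ with $i<j$ lies in $[\Gamma_\ell,\Gamma_{\ell+J_1}]$. If $\ell$ is not exceptional, the largest term of $h^\top s=\sum_ih_iz_i$ exceeds every other term in absolute value by a factor of at least $2p$. Hence

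$$|h^\top s|\ge c\|h\|\Gamma_\ell. \tag{6}$$

With a smaller $c$, this also holds within distance 2 of $H_\ell^\pm$.

**Step 3: one reward for each set.** By mollification, choose smooth $\chi_\ell^\pm:\mathbb R^p\to[0,1]$ that equal one on $H_\ell^\pm$, vanish at distance above 2 from it, and have derivatives bounded uniformly in $\ell$.

On their supports, $s=z_1\{g+o(1)\}$ as $\ell\to\infty$. So $\Gamma_{\ell-1}<\|s\|\le\Gamma_{\ell+J_1+1}$ there. Moreover, $s^\top\beta'_\sigma\le0$ on the support of $\chi^-_\ell$, and $s^\top\beta'_\sigma\ge c\|s\|$ on the support of $\chi_\ell^+$.

Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define

$$\psi_\ell(s,a)=\begin{cases}\chi_\ell^-(s)\,\phi(a-s^\top\beta'_\mu),&b=\mu,\\ \chi_\ell^+(s)\,\phi(ae^{-s^\top\beta'_\sigma}-3),&b=\sigma.\end{cases}$$

These functions have uniformly bounded derivatives. In the second case this is because $e^{-s^\top\beta'_\sigma}\le1$ and $ae^{-s^\top\beta'_\sigma}\in[1,5]$ on the support.

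Let $\beta\in\mathcal B$ and $h=\beta_b-\beta_b'$. We bound the conditional mean of $\psi_\ell$ given $s$.

- Let $b=\mu$. Under $\beta'$, the mean is at least $P(|Z|\le1)$ on $H_\ell^-$. Under $\beta$, it is at most $\sup_{\sigma>0}P(|h^\top s+\sigma Z|\le2)\le C/|h^\top s|$.
- Let $b=\sigma$. Under $\beta$, the variable $Ae^{-s^\top\beta_\sigma'}$ differs from $e^{h^\top s}Z$ by at most $1/2$ on the support of $\chi^+_\ell$. Under $\beta'$, the mean is thus at least $P(2.5\le Z\le3.5)$ on $H^+_\ell$. Under $\beta$, it is at most $P(e^{h^\top s}Z\in[1/2,11/2])\le C/|h^\top s|$.

By (4) and Lemma 2, there are constants $c_2,C_2>0$ with

$$V_{\psi_\ell}(\beta')\ge c_2\kappa^\ell,\qquad \sup_{\mathcal B}V_{\psi_\ell}\le C_2\kappa^\ell.$$

By (6), $V_{\psi_\ell}(\beta)\le C/(\|h\|\Gamma_\ell)$ whenever $\ell$ is not exceptional for $h$.

**Step 4: combining the sets.** Fix an integer $n_0$ with $n_0c_2\ge p^2C_2+2$. Put $\ell_i=m+i(J_1+2)$ and

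$$\psi=\sum_{i=1}^{n_0}\kappa^{m-\ell_i}\psi_{\ell_i}.$$

Parts 1 and 2 hold with $J=(n_0+1)(J_1+2)$ and a suitable $C_1$.

For large $m$, the intervals (5) at the levels $\ell_i$ are disjoint, so at most $p^2$ of these levels are exceptional for a given $h$. If $\|h\|\ge1/\Gamma_m$, the other levels together contribute at most $C\Gamma_m/\Gamma_{m+1}\le\kappa^m$ to $V_\psi(\beta)$. Therefore

$$V_\psi(\beta')-V_\psi(\beta)\ge(n_0c_2-p^2C_2-1)\kappa^m\ge\kappa^m.\qquad∎$$

### A.4 Proof of Theorem 1

**Lower bounds.** We use Le Cam's two-point method. Coupling two experiments until their rewards first disagree gives

$$\mathrm{TV}(P_r,P_{r'})\le\sum_iE_r|r-r'|(X_i).$$

By Assumption 2, this is $O(1/N)$ whenever $|r-r'|\le\|s\|^2/N^2$. In particular, it is $O(1/N)$ if $r,r'\in\mathcal R$ agree on $\{\|s\|\le N\}$.

For values, compare $r=0$ with $r'=1-\exp(-\|s\|^2/N^2)$, which belongs to $\mathcal R$ for large $N$. By Lemma 2, their values differ by at least $(1-e^{-1})E_\beta\gamma^{\tau_N}\ge c\rho_N$.

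For regret, put $\omega=1/(4C_1)$. Apply Lemma 3 with $m=\log^*N$ and $b=\mu$ at two fixed centers with different $\mu$-blocks. The resulting rewards $\omega\psi$ and $\omega\psi'$ belong to $\mathcal R$ and vanish on $\{\|s\|\le N\}$. For large $N$, every $\beta\in\mathcal B$ has regret at least $\omega\rho_N$ under one of them. Both lower bounds follow.

**Upper bounds.** Let $x=\lceil(\log N)^{1/3}\rceil$, and divide $Q=[-x,x]^{p+1}$ into cubes of side $1/x$. On each cube, let $\hat r$ be the average of the first $\lceil\sqrt N\rceil$ rewards observed there. Put $\hat r=0$ outside $Q$ and on cubes with fewer observations.

Call an index *eligible* if it starts a sequence, or if its predecessor in that sequence has $\|X\|\le x$. By Assumption 2 and Markov's inequality, at least $N/2$ indices are eligible with probability $1-O(x^{-2})$.

At an eligible index, the Gaussian state law and Assumption 3 give each cube conditional probability at least $e^{-Cx^2}\ge N^{-1/4}$. For a fixed cube, the process

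$$\exp\{-\text{(visits so far)}+(1-e^{-1})N^{-1/4}\,\text{(eligible indices so far)}\}$$

is therefore a supermartingale. So the probability of at least $N/2$ eligible indices but fewer than $\sqrt N$ visits is at most $\exp(\sqrt N-N^{3/4}/4)$.

Apply Azuma's inequality to the errors $R_i-r(X_i)$ in each cube, and take a union bound over the $(2x^2)^{p+1}$ cubes. Since $r$ varies by at most $C/x$ on a cube, $\sup_Q|\hat r-r|\le C/x$ with probability $1-O(x^{-2})$, uniformly in $r$.

Now put $x'=(\log x)/(2D)$. Under any $\beta\in\mathcal B$, a state with $\|S_t\|\le x'$ gives $|A_t|\le Dx'+\sqrt x|Z_t|$. Given such a state, $(S_t,A_t)\notin Q$ has probability at most $C/x$. Since $\log^*x'\ge\log^*N-C$, Lemma 2 shows that, with probability $1-O(x^{-2})$,

$$\sup_{\mathcal B}|V_{\hat r}-V_r|\le\frac Cx+\frac{\sup_{\mathcal B}E_\beta\gamma^{\tau_{x'}}}{1-\gamma}\le C\rho_N. \tag{7}$$

Take $\hat V=V_{\hat r}(\beta)$, and let $\hat\beta$ maximize $V_{\hat r}$ over $\mathcal B$ to within $1/N$. Values are bounded and $x^{-2}=o(\rho_N)$, so both upper bounds follow. ∎

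### A.5 Proof of Theorem 2

On the event (7), quadratic growth gives $c_*\|\hat\beta-\beta(r)\|^2\le C\rho_N$. This proves the upper bound and the coverage statement in part 1.

For the other statements, put $\omega=1/(4C_1)$ and $\Delta_N=\{\omega\rho_N/(2C_0)\}^{1/2}$.

**Claim.** *There is $\bar c\in(0,c_0]$ such that, for large $N$ and every $\Delta\in[0,\Delta_N]$, some $r\in\mathcal R(\bar c)$ agrees with $r_0$ on $\{\|s\|\le N\}$ and satisfies $|\beta_j(r)-\beta_{0j}-\Delta|\le1/N$.*

We add a sequence of shrinking perturbations, each centered at the current maximizer. This device is borrowed from the variational principle of Borwein and Preiss (1987).

Choose an integer $L\ge J$ with $C_1\kappa^L/(1-\kappa^L)\le1/4$, and put $m_k=\log^*N+(k-1)L$ for $k\ge1$. Let the blocks $b_k$ alternate, with $b_1$ containing coordinate $j$. Let $\beta^1$ be $\beta_0$ with coordinate $j$ increased by $\Delta$. Recursively, take $\psi_k$ from Lemma 3 for $(m_k,\beta^k,b_k)$, set $r_k=r_{k-1}+\omega\psi_k$, and let $\beta^{k+1}$ maximize $V_{r_k}$ on $\mathcal B$.

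The $\psi_k$ are nonzero on disjoint shells outside $\{\|s\|\le N\}$. Hence $r=r_0+\omega\sum_k\psi_k$ belongs to $\mathcal R$ and agrees with $r_0$ on that set.

Each $\beta^k$ is within $\omega\kappa^{m_k}/2$ of optimal for $r_{k-1}$. For $k=1$ this follows from (1), and for $k>1$ it holds by construction. The stages after $k$ add between $0$ and $\omega\kappa^{m_k}/4$ to any value. Part 3 of Lemma 3 therefore gives

$$V_r(\beta^k)-V_r(\beta)\ge\omega\kappa^{m_k}/4\qquad\text{whenever }\|\beta_{b_k}-\beta^k_{b_k}\|\ge1/\Gamma_{m_k}. \tag{8}$$

Let $\beta^*$ maximize $V_r$. By (8), $\|\beta^*_{b_k}-\beta^k_{b_k}\|<1/\Gamma_{m_k}$ for every $k$. The case $k=1$ gives the required position of $\beta_j^*$.

It remains to verify quadratic growth. Take $\beta\in\mathcal B$ with $u=\|\beta-\beta^*\|>0$, and write $G=V_r(\beta^*)-V_r(\beta)$. In some block, $\beta$ and $\beta^*$ differ by at least $u/2$. Let $k$ be the first stage of that block with $4/\Gamma_{m_k}\le u$. By (8), $G\ge\omega\kappa^{m_k}/4$.

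If $k\ge3$, then $u<4/\Gamma_{m_k-2L}$. For large $N$ this gives $u^2\le\kappa^{m_k}$, so $G\ge\omega u^2/4$. It also gives $G\ge c\kappa^{\log^*(1/u)}$ for all small $u$, which is the failure of differentiability noted after Theorem 2.

If $k\le2$, then $G\ge c\rho_N$. We also have $0\le V_r-V_{r_0}\le C\rho_N$, so (1) gives $\|\beta^*-\beta_0\|\le C\sqrt{\rho_N}$. For a large constant $K$ and $u>K\sqrt{\rho_N}$,

$$G\ge V_{r_0}(\beta_0)-V_{r_0}(\beta)-C\rho_N\ge c_0u^2/4-C\rho_N\ge c_0u^2/8 .$$

For $u\le K\sqrt{\rho_N}$, we have $G\ge c\rho_N\ge cu^2/K^2$. This proves the claim.

Every reward in the claim satisfies $\mathrm{TV}(P_r,P_{r_0})=O(1/N)$. Taking $\Delta=\Delta_N$ gives the lower bound in part 1 by the two-point method.

For part 2, use the same $r$. Under $P_{r_0}$, the interval contains both $\beta_{0j}$ and $\beta_j(r)$ with probability at least $1-2\alpha-o(1)$. These points are at least $\Delta_N/2$ apart for large $N$.

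For part 3, fix an integer $n_1$ and use $\Delta=i\Delta_N/n_1$ for $i=1,\dots,n_1$. With $P_{r_0}$-probability tending to one, $I_N$ contains at most one of the $n_1$ targets. Some target is thus covered with probability at most $1/n_1+o(1)$ under $P_{r_0}$, and hence also under its own law. Let $n_1\to\infty$. ∎

### A.6 Proof of Theorem 3

Let $P_\beta$ now denote the state transition operator, and put $d_\beta(u)=E_\beta\sum_t\gamma^tu(S_t)$.

**Step 1.** We show that, for bounded compactly supported $u$ and $\beta$ near $\beta_0$,

$$|d_\beta(u)-d_{\beta_0}(u)|\le C_u\|\beta-\beta_0\|. \tag{9}$$

Put $w(s)=1/(1+\|s\|)$ and fix $\lambda_1\in(\gamma,\lambda_0)$. For $i=1,2$, large $\|s\|$ and $\beta$ near $\beta_0$, we claim that

$$P_\beta w^i(s)\le\lambda_1^{-i}w^i(s). \tag{10}$$

Write $\sigma=\exp(s^\top\beta_\sigma)$, let $S'$ be the next state, and distinguish three cases.

- If $\sigma\le\|s\|^{1/2}$, then $\|S'\|\ge\|Ms\|-\|s\|^{3/4}$ outside an event of probability $o(\|s\|^{-2})$. The first condition in (2) gives (10).
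- If $\|s\|^{1/2}<\sigma\le\|s\|^4$, then $s/\|s\|$ is within $o(1)$ of $\beta_\sigma^\perp$. Since $\|S'\|\ge\operatorname{dist}(Ms,\mathbb Rg)-\|\varepsilon\|$, the second condition in (2) gives (10).
- If $\sigma>\|s\|^4$, then $P(\|S'\|\le\|s\|^{3/2})\le C\|s\|^{-5/2}$. Hence $P_\beta w^i(s)=o(\|s\|^{-i})$.

In particular, $\gamma P_{\beta_0}w\le w$ outside a ball containing the support of $u$. Optional stopping at the entrance time to this ball shows that $W=\sum_t\gamma^tP_{\beta_0}^tu$ satisfies $|W|\le Cw$.

The transition law is $N(Ms,I_p+\sigma^2gg^\top)$, whose Fisher information in $\beta$ is $O(\|s\|^2)$. By Cauchy–Schwarz and (10),

$$\|\nabla_\beta P_\beta W(s)\|\le C\|s\|\{P_\beta W^2(s)\}^{1/2}\le C.$$

The performance difference identity (Kakade and Langford, 2002) reads

$$d_\beta(u)-d_{\beta_0}(u)=\gamma\, d_\beta\{(P_\beta-P_{\beta_0})W\},$$

and (9) follows.

**Step 2.** Put $h=\beta-\beta_0$ and $z=(a-s^\top\beta_{0\mu})e^{-s^\top\beta_{0\sigma}}$. Under $\beta$, given $s$, we have $z=v+e^lZ$, where $v=s^\top h_\mu e^{-s^\top\beta_{0\sigma}}$ and $l=s^\top h_\sigma$.

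For smooth compactly supported $f$, write $f_i=Ef^{(i)}(Z)$. Gaussian integration by parts gives, uniformly for $s$ in compact sets,

$$Ef(v+e^lZ)=f_0+f_1v+f_2(l+l^2+v^2/2)+f_3vl+f_4l^2/2+O(\|h\|^3).$$

The $f_i$ are Hermite coefficients of $f$, so they can be prescribed freely. Choose $f$ with $(f_0,\dots,f_4)=(0,0,1,0,0)$, and $\tilde f$ with coefficients $(0,0,0,0,1)$.

The measure $d_{\beta_0}$ has a positive density. The functions $s_i$ and $s_is_je^{-2s^\top\beta_{0\sigma}}$, $i\le j$, are linearly independent. Hence some smooth compactly supported $q$ satisfies

$$d_{\beta_0}(q\,s)=0,\qquad d_{\beta_0}\big(q\,e^{-2s^\top\beta_{0\sigma}}ss^\top\big)=-I_p .$$

Let $\zeta\ge0$ be smooth, compactly supported and nonzero, so that $\Omega=d_{\beta_0}(\zeta ss^\top)$ is positive definite. For positive constants $K$ and $\omega_0$, define

$$r_0(s,a)=\tfrac12+\omega_0\{q(s)f(z)-K\zeta(s)\tilde f(z)\}.$$

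By (9), $d_\beta(ql)=O(\|h_\sigma\|\|h\|)$. Replacing $d_\beta$ by $d_{\beta_0}$ in the quadratic terms costs $O(\|h\|^3)$. Therefore

$$\frac{V_{r_0}(\beta)-V_{r_0}(\beta_0)}{\omega_0}=-\tfrac12\|h_\mu\|^2-\tfrac K2h_\sigma^\top\Omega h_\sigma+O(\|h_\sigma\|\|h\|)+O(\|h\|^3),$$

where the constant in the first remainder does not depend on $K$. For large $K$, this gives (1) on every sufficiently small ball centered at $\beta_0$. The term in braces is smooth and compactly supported, so a small $\omega_0$ gives the required bounds on $r_0$ and its derivatives. ∎
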